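\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{When Does Skewness Concentrate Choice?\\ The Upper Gap Order and Mirror-Image Random Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random utility model with iid random components agrees with its mirror image, in which those components change sign, on every binary choice. Carson, Sun, and Sun (2024) found numerically that in larger menus the smallest extreme value (SEVI) model favors the systematically best alternatives more than the largest extreme value (LEVI) model does. Is this a general law, and which notion of skewness governs it?

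We compare two arbitrary continuous distributions. Say that $G$ has \emph{smaller upper gaps} than $F$ if, above every quantile, the distance between two independent draws is stochastically smaller under $G$. We prove that the choice probabilities under $G$ then majorize those under $F$ in every menu. When agents buy their $N$ favorite alternatives, the condition is necessary and sufficient for majorization of sales in all menus and for all independent $N$ with nonincreasing probabilities. It follows that reflecting any continuous distribution that is strongly right-skewed in Doksum's sense makes choice more concentrated. Among distributions with a locally absolutely continuous quantile function, these are exactly the ones for which this conclusion survives every symmetric trimming.

The results sign the differences between the SEVI and LEVI models in market shares, in surplus, and in the scale of logit estimates when these are proportional to the true coefficients. They also show that an independent probit majorizes the standard logit in every menu if and only if its standard deviation is at most $2/\sqrt{\pi}$.
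\end{abstract}

\section{Introduction}

In a random utility model (RUM), an agent picks the alternative with the largest sum of a systematic and a random component. Applied researchers take great care over the first component and usually settle the second by convention. The convention is the right-skewed largest extreme value Type I (LEVI) distribution, which gives the conditional logit of McFadden (1973).

Carson, Sun, and Sun (2024), hereafter CSS, examine the left-skewed mirror image of that convention, the smallest extreme value Type I (SEVI) distribution. The two models coincide on pairs. In the larger menus that CSS compute, SEVI moves probability from weak alternatives to strong ones. CSS attribute this to skewness. As an explanation, they report Monte Carlo evidence that two draws above the median lie closer together under SEVI than under LEVI. They do not prove the pattern, and their formulas are specific to the two extreme value distributions.

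A small example suggests that extreme values are not the cause. A diner chooses among $J$ restaurants. One has a systematic advantage of $\log 2$, and the others are tied. In one town the private signal about each restaurant is a pleasant surprise, a standard exponential variable. In another town it is a defect, the negative of such a variable. The leader's share is $2(1-2^{-J})/J$ in the first town and $1/2+1/(2J)$ in the second:
\[
\begin{array}{l|ccccc}
& J=2 & J=3 & J=5 & J=10 & J\to\infty\\ \hline
\text{Pleasant surprises} & 75.0\% & 58.3\% & 38.8\% & 20.0\% & 0\%\\
\text{Defects} & 75.0\% & 66.7\% & 60.0\% & 55.0\% & 50\%
\end{array}
\]
The two signals have the same variance and the same entropy, and no binary choice can tell them apart. What makes one of them less noisy in large menus? The third moment is not the answer, as Remark \ref{rem:moment} shows. The answer is the statistic that CSS simulate, evaluated at every quantile instead of the median alone. Here is a preview of the results, all of which concern continuous distributions.

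First, we introduce the \emph{upper gap order} and show that it orders choice probabilities by majorization, for any number of alternatives and any systematic utilities (Theorem \ref{thm:main}). Once purchases of several alternatives are allowed, with small baskets at least as likely as large ones, the order is also necessary. A comparison over all menus thus reduces to a comparison involving two draws.

Second, we obtain an exact decomposition of the difference between two independent RUMs into transfers between pairs of alternatives (Proposition \ref{prop:flow}). Under the upper gap order, every transfer runs from the worse alternative to the better one.

Third, we show that the mirror image of every strongly right-skewed distribution concentrates choice (Theorem \ref{thm:mirror}). This covers the LEVI, exponential, lognormal, Pareto, and Fr\'echet distributions. For LEVI the inequalities are strict in every menu of three or more alternatives whose systematic utilities are not all equal. For locally absolutely continuous quantile functions, a converse based on trimming characterizes strong skewness in terms of choice alone.

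Fourth, we draw consequences for the independent probit, for welfare measurement, and for the logit quasi-maximum likelihood estimator (QMLE). We also give an observable inequality that restricts the direction of skewness without knowledge of the systematic utilities.

Fifth, we address the question of CSS whether a simple index can capture the size of the SEVI--LEVI difference. No fixed number of continuous indices can do so in all menus. This follows from a classification of the iid models with square-integrable densities that admit $k$ such indices when $J\ge 2k+2$ (Theorem \ref{thm:index}).

Section 2 reviews earlier work. Section 3 states the main theorems, and Section 4 turns to surplus, estimation, and testable implications. Section 5 contains extensions, and Section 6 concludes. All proofs are in the appendix.

\section{Literature Review: Mirror Images and Orders of Noise}

Yellott (1977) showed that binary logit probabilities do not determine the distribution of iid random components, although logit probabilities on triples do. Anderson and de Palma (1999) studied reverse discrete choice models and derived the SEVI probabilities under the name reverse multinomial logit. Misra (2005) generalized that construction. The second town of our example is the exponomial model of Daganzo (1979) and Alptekino\u{g}lu and Semple (2016). CSS develop estimation and welfare analysis for SEVI and document its empirical relevance. More recently, Looi, Loaiza-Maya, and Nibbering (2026) estimate a skew-normal multinomial probit and find that skewness changes the implied elasticities.

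A separate literature asks what it means for one distribution to be noisier than another. The standard answer is the dispersive order, which requires any two quantiles to be farther apart. It orders the power of rank tests (Doksum, 1969) and the informativeness of location experiments (Lehmann, 1988). It cannot rank an asymmetric distribution against its mirror image.

The closest work in economics concerns tournaments. Drugov and Ryvkin (2020) show that the dispersive order governs effort under arbitrary prizes, and they give weaker conditions for winner-take-all contests. Their equilibria are symmetric, so their conditions concern derivatives of rank probabilities at equal systematic utilities. Morgan, Tumlinson, and V\'ardy (2022) order the precision of contests, and Ryvkin and Ortmann (2008) study how often heterogeneous tournaments select the best player. To our knowledge, this literature contains neither the equivalence in Theorem \ref{thm:main} nor the mirror-image comparison in Theorem \ref{thm:mirror}.

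Several of our ingredients are classical. Giovagnoli and Wynn (1995) compare distributions through the distance between two draws. Belzunce, Hu, and Khaledi (2003) study variability orders that condition on exceeding a quantile. The integral form of our order compares partial areas under receiver operating characteristic curves (McClish, 1989). Given that form, the inequality for the choice probability of the single best alternative can also be deduced from Fan and Lorentz (1954). Strong skewness is due to Doksum (1975) and is implied by the convexity notion of van Zwet (1964); see MacGillivray (1986).

\section{The Model: Upper Gaps and Choice Probabilities}

\subsection{Choices, Rankings, and Baskets}

Alternative $j\in\{1,\ldots,J\}$ has utility $U_j=v_j+\varepsilon_j$. The $\varepsilon_j$ are iid with a continuous CDF $F$, so ties have probability zero. No density or moment is assumed. We call $v$ a \emph{menu} and, unless stated otherwise, label alternatives so that $v_1\ge\cdots\ge v_J$.

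Let $Q_F$ be the quantile function of $F$. The mirror image $F^-$ is the distribution of $-\varepsilon_j$. For its quantile function we use the version $Q_{F^-}(u)=-Q_F(1-u)$, which differs from the usual one at no more than countably many points. The LEVI distribution has CDF $\exp(-e^{-x})$, and SEVI is its mirror image.

Let $R_j^F$ be the rank of $U_j$, with rank one the highest, and let $P_j^F(v)=\Pr(R_j^F=1)$. Given scores $w=(w_1,\ldots,w_J)$ for the ranks, define
\[
S_j^F(v;w)=E\,w_{R_j^F},\qquad a_n=w_{n+1}-w_{n+2}\quad(n=0,\ldots,J-2).
\]
We call $w$ \emph{admissible} if it is nonincreasing and convex, that is, if $a_0\ge\cdots\ge a_{J-2}\ge0$. The score $(1,0,\ldots,0)$ is admissible and gives the choice probabilities.

Other admissible scores describe baskets. Suppose an agent buys her $N$ favorite alternatives, where $N$ is independent of the utilities. Expected sales of $j$ equal $S_j^F(v;w)$ with $w_r=\Pr(N\ge r)$. This score is admissible when $\Pr(N=1)\ge\Pr(N=2)\ge\cdots$. Every nonconstant admissible score has this form up to a positive affine transformation.

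We study the inequalities
\begin{equation}\label{eq:major}
\sum_{j=1}^kS_j^G(v;w)\ \ge\ \sum_{j=1}^kS_j^F(v;w),\qquad k=1,\ldots,J-1.
\end{equation}
For nonincreasing $w$, exchanging two random components shows that $S_1^F\ge\cdots\ge S_J^F$. The total $\sum_jS_j^F$ does not depend on $F$. Hence (\ref{eq:major}) says that $S^G$ majorizes $S^F$. We say that $G$ is \emph{more selective} than $F$ if $P^G(v)$ majorizes $P^F(v)$ for every $J\ge2$ and every $v$. In that case, every concentration ratio and the Herfindahl--Hirschman index are weakly higher under $G$.

\subsection{The Upper Gap Order}

For $c\in[0,1)$, let $F_c$ be $F$ conditioned to lie above its $c$-quantile. It is the distribution of $Q_F(u)$ for $u$ uniform on $(c,1)$. Define
\[
\Gamma_F(c,d)=\Pr(|\varepsilon-\varepsilon'|>d),\qquad \varepsilon,\varepsilon'\text{ iid }F_c.
\]
We say that $G$ has \emph{smaller upper gaps} than $F$, written $G\preceq F$, if
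\[
\Gamma_G(c,d)\le\Gamma_F(c,d)\qquad\text{for all }c\in[0,1)\text{ and }d>0.
\]

\begin{theorem}\label{thm:main}
For continuous CDFs $F$ and $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G\preceq F$.
\item[(b)] The inequalities (\ref{eq:major}) hold for every $J\ge2$, every menu, and every admissible score.
\item[(c)] $S_1^G(v;w)\ge S_1^F(v;w)$ for every $J\ge2$, every menu $v=(d,0,\ldots,0)$ with $d>0$, and every score $w_r=(m-r)_+$ with $m\in\{0,\ldots,J\}$.
\item[(d)] $G_c$ is more selective than $F_c$ for every $c\in[0,1)$.
\end{enumerate}
In particular, $G\preceq F$ implies that $G$ is more selective than $F$.
\end{theorem}

\begin{remark}
The condition at $c=0$ says that binary choices favor the better alternative at least as much under $G$. The condition at $c=1/2$ is the one that CSS simulate. The dispersive order, which requires $Q_F-Q_G$ to be nondecreasing, implies $G\preceq F$. The upper gap order is strictly weaker, since it can rank models with identical binary choice probabilities and different multinomial ones.
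\end{remark}

\begin{remark}\label{rem:mixed}
Let the systematic utilities $V$ be random and independent of $\varepsilon$, as in a model with random coefficients. Conditioning on $V$ shows that, if $G\preceq F$, the systematic utility of the chosen alternative is stochastically larger under $G$. No restriction on the distribution of $V$ is needed. If all agents order the $V_j$ in the same way, as under scale heterogeneity, aggregate shares are also ordered by majorization.
\end{remark}

\subsection{An Exact Relation between Two Models}

Let $u_1,\ldots,u_J$ be independent uniform variables, and construct both models from them:
\[
U_j^F=v_j+Q_F(u_j),\qquad U_j^G=v_j+Q_G(u_j).
\]
For $i\ne j$, let
\begin{align*}
D_{ij}&=1\{U_i^G>U_j^G\}-1\{U_i^F>U_j^F\},\\
N_{ij}&=\#\left\{l\notin\{i,j\}:\ U_l^F>\max(U_i^F,U_j^F)\ \text{ or }\ U_l^G>\max(U_i^G,U_j^G)\right\}.
\end{align*}
The first variable records whether the pair changes order. The second counts the rivals that beat the pair in at least one of the models. The \emph{transfer} from $j$ to $i$ is $T_{ij}=E[D_{ij}\,a_{N_{ij}}]=-T_{ji}$.

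\begin{proposition}\label{prop:flow}
For continuous $F$ and $G$ and any score $w$,
\[
S_i^G(v;w)-S_i^F(v;w)=\sum_{j\ne i}T_{ij}.
\]
If $G\preceq F$ and $w$ is admissible, then $T_{ij}\ge0$ whenever $v_i\ge v_j$.
\end{proposition}

For single choices, $T_{ij}$ is the mass of agents who move from $j$ to $i$ when $F$ is replaced by $G$, less the mass who move the other way. A reversal within a pair matters only when no rival beats the pair, and this is more likely when both draws are high. That is why upper gaps are the relevant ones.

\subsection{Mirror Images}

For many pairs of distributions, it is enough to check binary choices. Recall that a function $\Delta$ is quasiconvex if $\Delta(y)\le\max\{\Delta(x),\Delta(z)\}$ whenever $x\le y\le z$.

\begin{proposition}\label{prop:cross}
Let $F$ and $G$ be continuous, with $Q_F-Q_G$ quasiconvex on $(0,1)$. Then the following are equivalent: $G\preceq F$; $G$ is more selective than $F$; and $P_1^G(d,0)\ge P_1^F(d,0)$ for all $d>0$.
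\end{proposition}

Following Doksum (1975), call $F$ \emph{strongly right-skewed} if
\[
\theta_F(u)=Q_F(u)+Q_F(1-u)
\]
is nonincreasing on $(0,1/2]$. In words, the midpoint of a central probability interval moves right as the interval widens. Call $F$ \emph{strictly right-skewed} if, in addition, $\theta_F$ is strictly decreasing on $(0,1/2]$ and $F$ is strictly increasing on $\mathbb R$. Left skewness of $F$ means right skewness of $F^-$. For $a\in[0,1/2)$, the \emph{symmetric trimming} $F^{[a]}$ is the distribution of $Q_F(u)$ for $u$ uniform on $(a,1-a)$.

\begin{theorem}\label{thm:mirror}
Let $F$ be continuous.
\begin{enumerate}
\item[(i)] If $F$ is strongly right-skewed, then $F^-\preceq F$. Hence $F^-$ is more selective than $F$.
\item[(ii)] If $F$ is strictly right-skewed, $J\ge3$, and $v_1>v_J$, then
\[
\sum_{j\le k}P_j^{F^-}(v)>\sum_{j\le k}P_j^F(v),\qquad k=1,\ldots,J-1.
\]
\item[(iii)] If $F$ is strictly right-skewed, $J\ge3$, and $w\in\mathbb R^J$, then (\ref{eq:major}) holds with $G=F^-$ in every menu of size $J$ if and only if $w$ is convex.
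\item[(iv)] Suppose $Q_F$ is locally absolutely continuous on $(0,1)$. Then $F$ is strongly right-skewed if and only if $(F^{[a]})^-$ is more selective than $F^{[a]}$ for every $a\in[0,1/2)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:levi}
LEVI is strictly right-skewed. Its quantile function satisfies $1/Q'(u)=-u\log u$. The function $(1-u)\log(1-u)-u\log u$ is strictly concave on $[0,1/2]$ and vanishes at both ends. Thus $Q'(u)<Q'(1-u)$ for $0<u<1/2$. It follows that the SEVI probabilities majorize the logit probabilities in every menu, which is the pattern that CSS observe.
\end{remark}

\begin{remark}
Any strictly increasing convex transform $\psi$ of a continuous variable symmetric about zero is strongly right-skewed, because $\psi(z)+\psi(-z)$ is nondecreasing in $|z|$. This includes the lognormal distribution and every distribution with a nonincreasing density, such as the exponential and Pareto. The proof of Proposition \ref{prop:probit} shows that LEVI is a convex transform of the normal, so the Fr\'echet distribution is included as well.
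\end{remark}

\begin{remark}
The worst alternative under $(F,v)$ is the best under $(F^-,-v)$. Part (i) therefore reverses when agents report their least preferred alternative. Left-skewed noise is better at finding the best, and right-skewed noise is better at finding the worst. By part (iii), neither LEVI nor SEVI dominates in all menus when agents pick exactly two of $J\ge4$ alternatives, since neither that score nor its negative is convex.
\end{remark}

\begin{remark}\label{rem:moment}
A positive third moment does not suffice. Let $Z$ equal $-1$, $0$, and $10$ with probabilities $0.1$, $0.899$, and $0.001$. Let $\varepsilon$ be $Z$ plus an independent uniform variable on $[0,1/4]$. Its third central moment is about $0.95$. In the menu $(0,0,-1/2)$, the last alternative wins exactly when its $Z$ is strictly the largest, which has probability below $0.010$. In the mirror model it wins when its $Z$ is strictly the smallest, which has probability at least $0.081$.
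\end{remark}

\subsection{Logit versus Independent Probit}

The independent probit has long been treated as a close substitute for the logit (Hausman and Wise, 1978). CSS question this view numerically. Proposition \ref{prop:cross} gives the direction of the discrepancy.

\begin{proposition}\label{prop:probit}
The distribution $N(0,\sigma^2)$ is more selective than the standard LEVI distribution if and only if $\sigma\le2/\sqrt\pi$.
\end{proposition}

At $\sigma=2/\sqrt\pi$, the two binary choice curves have the same slope at indifference. With that calibration, the probit is at least as concentrated as the logit in every menu. Matching variances instead gives $\sigma=\pi/\sqrt6>2/\sqrt\pi$, and the ordering fails. Yet CSS find that this normal distribution has smaller gaps above the median than LEVI. So the comparison at the median is not a reliable guide by itself.

\section{Surplus, the QMLE, and the Direction of Skewness}

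\subsection{The Surplus Function}

As in CSS, let $W^F(v)=E[\max_j(v_j+\varepsilon_j)-\max_j\varepsilon_j]$. In utility units, the compensating variation for withdrawing alternatives $k+1,\ldots,J$ is $\mathrm{CV}_k=\max_jU_j-\max_{j\le k}U_j$.

\begin{proposition}\label{prop:surplus}
Let $F$ and $G$ be continuous with $G\preceq F$. In every menu, $W^G(v)\ge W^F(v)$, and each $\mathrm{CV}_k$ is stochastically smaller under $G$. If $F$ and $G$ have the same finite mean, then $E\max_jU_j^G\le E\max_jU_j^F$.
\end{proposition}

At the same systematic utilities, LEVI thus places a weakly higher value than SEVI on any fringe consisting of the weakest products.

\begin{remark}
The last inequality extends to some correlated errors. Let $\varepsilon=\xi+\eta^{(1)}+\cdots+\eta^{(M)}$ be a sum of independent integrable vectors. Suppose $\xi$ has the same distribution as $-\xi$, with any correlation. Suppose each $\eta^{(m)}$ has iid, continuous, mean-zero, strongly right-skewed coordinates, as omitted attributes might. Reflecting one summand at a time, conditionally on the others, gives $E\max_j(v_j+\varepsilon_j)\ge E\max_j(v_j-\varepsilon_j)$.
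\end{remark}

\subsection{The Logit QMLE}

Let $V_j=X_j\beta_0$, where the attributes $X$ are integrable and independent of $\varepsilon$. Assume that the $V_j$ are not almost surely all equal. Choices are generated with iid $G$ errors, and the analyst fits a logit. Suppose the population logit likelihood has an unconstrained maximizer $\beta^*$. Let $\mathcal H(\beta)$ be the mean entropy of the logit probabilities at $\beta$.

\begin{proposition}\label{prop:qmle}
If $G$ is continuous and $G\preceq\mathrm{LEVI}$, then $\mathcal H(\beta^*)\le\mathcal H(\beta_0)$. If also $\beta^*=\delta\beta_0$, then $\delta\ge1$. Both inequalities are strict when $G$ is SEVI and $J\ge3$.
\end{proposition}

Proportionality is automatic with one attribute, and CSS give sufficient conditions for it in general, building on Ruud (1986). The upward bias in their simulations therefore occurs in every design with proportionality and $J\ge3$. The entropy inequality holds without proportionality.

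\subsection{An Observable Restriction}

Take three alternatives with unknown systematic utilities. Let $p_{ij}$ be the probability that $i$ is chosen from $\{i,j\}$, and let $P_i$ be the probability that it is chosen from all three.

\begin{proposition}\label{prop:test}
Let $F$ be continuous and strictly increasing on $\mathbb R$. If $F$ is strongly right-skewed and $1/2<p_{12}\le p_{23}$, then
\[
P_1-P_3\le p_{13}+p_{23}-1.
\]
If $F$ is strongly left-skewed and $1/2<p_{23}\le p_{12}$, the reverse inequality holds. Each inequality is strict under strict skewness.
\end{proposition}

When $p_{12}=p_{23}>1/2$, the sign of one linear combination of choice probabilities therefore separates strictly right-skewed, symmetric, and strictly left-skewed errors.

\section{Some Extensions}

\subsection{Nonadditive and Nonidentical Random Components}

The argument behind Theorem \ref{thm:main} needs only independence. Let alternative $j$ have an arbitrary continuous utility distribution $F_j$ in one model and $G_j$ in another. Say that $i$ \emph{gains on} $j$ if
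\[
\int_c^1G_j(Q_{G_i}(u))\,du\ge\int_c^1F_j(Q_{F_i}(u))\,du\qquad\text{for all }c\in[0,1).
\]

\begin{proposition}\label{prop:general}
Let utilities be independent within each model. If every member of a set of alternatives gains on every nonmember, the set's total expected score is weakly higher in the $G$ model for every admissible score. Conversely, if $i$ has a weakly higher expected score in the $G$ model against any number of independent copies of $j$, for every admissible score, then $i$ gains on $j$.
\end{proposition}

This covers heteroskedastic and multiplicative errors, and contests with convex prizes and any independent continuous performance distributions.

\subsection{Can an Index Measure the Difference?}

The results above give the direction of the SEVI--LEVI difference. CSS ask whether an index of the systematic utilities could capture it fully. Say that a model \emph{admits $k$ indices} at menu size $J$ if
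\[
P_j^F(v)=\Psi_j(v_j,I(v))\qquad\text{for all }j\text{ and all }v\in\mathbb R^J,
\]
for some continuous $I:\mathbb R^J\to\mathbb R^k$ and arbitrary functions $\Psi_j$. Here $v$ need not be ordered. The logit admits one index, its inclusive value.

\begin{theorem}\label{thm:index}
Let $F$ have a square-integrable density, and let $k\ge1$ and $J\ge2k+2$. The model admits $k$ indices at size $J$ if and only if $F>0$ everywhere and $-\log F$ solves a nontrivial homogeneous linear differential equation with constant coefficients and order at most $k$.

The SEVI and independent probit models each require at least $\lfloor J/2\rfloor$ indices. The difference $P^{\mathrm{SEVI}}-P^{\mathrm{LEVI}}$ requires at least $\lfloor J/2\rfloor-1$.
\end{theorem}

For $k=1$, the condition singles out LEVI up to location and scale. The theorem is a choice-theoretic counterpart of the classification of location families with sufficient statistics of fixed dimension (Dynkin, 1951), from which we borrow the use of finite-dimensional spaces of translates.

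\section{Conclusions and Further Research Directions}

The contrast between LEVI and SEVI is one case of a general law. With continuous iid errors, smaller upper gaps concentrate choice on the systematically best alternatives in every menu, and reflecting a strongly right-skewed distribution always produces smaller upper gaps. The law requires no closed form for the choice probabilities.

Two questions remain open. First, our converses use baskets, truncation, or trimming, or else the shape condition of Proposition \ref{prop:cross}. We do not claim that the upper gap order is necessary when only single choices under one fixed pair of distributions are compared. Second, the transfer argument uses independence across alternatives. We do not know which of the share comparisons survive for nested models and their mirror images.

\section{Appendix of Proofs}

For $d\ge0$, define
\[
A(u)=F(Q_F(u)+d),\qquad B(u)=G(Q_G(u)+d),\qquad K(c)=\int_c^1[B(u)-A(u)]\,du.
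\]
The functions $A$ and $B$ are nondecreasing. Conditioning on the smaller of two uniform draws gives
\[
\Gamma_F(c,d)=\frac{2}{(1-c)^2}\int_c^1[1-A(u)]\,du,
\]
and likewise for $G$. When $d=0$, we have $A(u)=B(u)=u$. Therefore
\begin{equation}\label{eq:K}
G\preceq F\iff K(c)\ge0\text{ for all }c\in[0,1]\text{ and }d\ge0.
\end{equation}
We begin with Proposition \ref{prop:flow}, on which Theorem \ref{thm:main} rests.

\begin{proof}[Proof of Proposition \ref{prop:flow}]
We first show that, in every realization without ties,
\begin{equation}\label{eq:path}
w_{R_i^G}-w_{R_i^F}=\sum_{j\ne i}D_{ij}\,a_{N_{ij}}.
\end{equation}
Fix $i$. Suppose $s$ alternatives beat $i$ in both models, $p$ beat it only under $F$, and $q$ beat it only under $G$. Then $R_i^F=1+s+p$ and $R_i^G=1+s+q$. Also, $D_{ij}=1$ on the second group, $D_{ij}=-1$ on the third, and $D_{ij}=0$ elsewhere.

Let $j$ be the $t$-th highest member of the second group in the $F$ ranking. The alternatives that beat both $i$ and $j$ under $G$ are the $s+q$ that beat $i$ under $G$. Those that beat both under $F$ either lie in the first group, and are already counted, or are among the $t-1$ higher members of the second group. Hence $N_{ij}=s+q+t-1$, and the second group contributes
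\[
\sum_{t=1}^pa_{s+q+t-1}=w_{1+s+q}-w_{1+s+p+q}.
\]
By symmetry, the third group contributes $-(w_{1+s+p}-w_{1+s+p+q})$. Adding these proves (\ref{eq:path}), and taking expectations proves the first claim.

Now let $w$ be admissible and $d=v_i-v_j\ge0$. Put
\[
\omega(u,u')=E[a_{N_{ij}}\mid u_i=u,\ u_j=u'].
\]
With the other draws fixed, $N_{ij}$ is nonincreasing in $u_i$ and in $u_j$. Since $a_n$ is nonnegative and nonincreasing, $\omega$ is bounded, nonnegative, and nondecreasing in each argument. Extend it to $u'\in\{0,1\}$ by monotone limits.

Almost surely, $D_{ij}=1\{u_j\le B(u_i)\}-1\{u_j\le A(u_i)\}$. With an oriented inner integral and $h(u)=\omega(u,A(u))$, we obtain
\begin{equation}\label{eq:T}
T_{ij}=\int_0^1\!\int_{A(u)}^{B(u)}\omega(u,u')\,du'\,du\ \ge\ \int_0^1h(u)[B(u)-A(u)]\,du.
\end{equation}
The inequality holds for either sign of $B(u)-A(u)$, because $\omega$ is nondecreasing in $u'$. The function $h$ is bounded, nonnegative, and nondecreasing. For $t\ge0$, the set $\{h>t\}$ is thus an interval with endpoints $c_t$ and $1$, where $c_t=1$ if the set is empty. By Fubini's theorem,
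\begin{equation}\label{eq:layer}
T_{ij}\ge\int_0^\infty K(c_t)\,dt.
\end{equation}
This is nonnegative by (\ref{eq:K}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a) implies (b).} Transfers among the first $k$ alternatives cancel, so Proposition \ref{prop:flow} gives
\begin{equation}\label{eq:cut}
\sum_{i\le k}(S_i^G-S_i^F)=\sum_{i\le k<j}T_{ij}\ge0.
\end{equation}

\emph{(b) implies (c).} The scores in (c) are admissible.

\emph{(c) implies (a).} Fix $d>0$ and $t\in[0,1]$, and take $m=\lceil(1-t)J\rceil$. Given $u_1=u$, the variable $R_1^F-1$ is binomial with parameters $J-1$ and $1-A(u)$. The law of large numbers and bounded convergence give $S_1^F/J\to\int_0^1(A-t)_+\,du$. The same holds for $G$ with $B$ in place of $A$. Thus $\int_0^1(B-t)_+\ge\int_0^1(A-t)_+$ for every $t\in[0,1]$. For $c\in(0,1)$, choose $t=B(c)$. Since $B$ is nondecreasing,
\[
\int_c^1(B-t)=\int_0^1(B-t)_+\ge\int_0^1(A-t)_+\ge\int_c^1(A-t).
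\]
Hence $K(c)\ge0$. The endpoints follow by continuity, and (\ref{eq:K}) gives (a).

\emph{(a) is equivalent to (d).} Since $(F_c)_{c'}=F_{c+(1-c)c'}$, condition (a) implies $G_c\preceq F_c$. Applying (b) to this pair gives (d). Conversely, $P_2^{F_c}(d,0)=\Gamma_F(c,d)/2$, so (d) for $J=2$ is (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cross}]
By Theorem \ref{thm:main}, we need only show that the binary inequalities imply $G\preceq F$. Fix $d>0$. The binary inequality says that $K(0)\ge0$. Write $\Delta=Q_F-Q_G$ and $g_F(u,u')=Q_F(u')-Q_F(u)$, and define $g_G$ similarly. Let
\[
E^+=\{g_F>d\ge g_G\},\qquad E^-=\{g_G>d\ge g_F\}.
\]
Both sets lie in $\{u<u'\}$. With $|\cdot|$ denoting area,
\[
K(c)=|E^+\cap\{u>c\}|-|E^-\cap\{u>c\}|.
\]

We claim that $(x,x')\in E^+$ and $(y,y')\in E^-$ imply $y<x$. Membership gives $\Delta(x')>\Delta(x)$ and $\Delta(y')<\Delta(y)$. Suppose that $x\le y$. Quasiconvexity at $x\le y<y'$ gives $\Delta(x)\ge\Delta(y)>\Delta(y')$. If $x'\le y'$, quasiconvexity at $x<x'\le y'$ would give $\Delta(x')\le\Delta(x)$, which is false. So $[y,y']\subset[x,x']$. Then $g_G(x,x')\ge g_G(y,y')>d$, contradicting $(x,x')\in E^+$. This proves the claim.

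Consequently there is a $c_0\in[0,1]$ with $E^-\subset\{u\le c_0\}$ and $E^+\subset\{u\ge c_0\}$. For $c\ge c_0$, the negative term in $K(c)$ vanishes. For $c<c_0$, we have $K(c)\ge|E^+|-|E^-|=K(0)\ge0$. Now apply (\ref{eq:K}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mirror}]
Write $G=F^-$, so that $Q_F-Q_G=\theta_F$.

(i) The function $\theta_F$ is symmetric about $1/2$ and nonincreasing on $(0,1/2]$, so it is quasiconvex. Binary probabilities agree under $F$ and $G$ because $\varepsilon_1-\varepsilon_2$ is symmetric. Proposition \ref{prop:cross} applies.

(ii) Every sum in (\ref{eq:cut}) contains $T_{1J}$, so it suffices to show that $T_{1J}>0$. Let $d=v_1-v_J$. Since $F$ is continuous and strictly increasing, $A$ is strictly increasing, $u<A(u)<1$, and $Q_F(A(u))-Q_F(u)=d$. For $u>1/2$ we have $\theta_F(A(u))>\theta_F(u)$. Hence $Q_G(A(u))-Q_G(u)<d$, which means that $A(u)<B(u)$. It follows that $K>0$ on $(1/2,1)$.

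For the score $(1,0,\ldots,0)$,
\[
\omega(u,u')=\prod_{l\ne1,J}\min\{F(M^F-v_l),\,G(M^G-v_l)\},
\]
where $M^F=\max\{v_1+Q_F(u),\,v_J+Q_F(u')\}$ and $M^G$ is defined in the same way. The product is nonempty because $J\ge3$. Each factor is positive and strictly increasing along $u'=A(u)$, so $h$ is strictly increasing. For $t$ between $h(0.6)$ and $h(0.8)$, we have $c_t\in[0.6,0.8]$ and $K(c_t)>0$. Since $K\ge0$ everywhere, (\ref{eq:layer}) gives $T_{1J}>0$.

(iii) Expected ranks depend only on binary probabilities, so they agree under $F$ and $G$. Subtracting a multiple of $r$ from $w_r$ therefore leaves $S^G-S^F$ unchanged. Any convex score can be made admissible in this way, which proves sufficiency.

For necessity, fix $r\in\{1,\ldots,J-2\}$. Give $r-1$ alternatives systematic utility $M$, the next three $(1,0,0)$, and the rest $-M$. Take $k=r$ and let $M\to\infty$. The difference between the two sides of (\ref{eq:major}) tends to $E^Gw_{r-1+\rho}-E^Fw_{r-1+\rho}$, where $\rho$ is the rank of the leader in the menu $(1,0,0)$. The two distributions of $\rho$ on $\{1,2,3\}$ have the same mean. Their difference is thus $(\tau,-2\tau,\tau)$, with $\tau>0$ by (ii). The limit is $\tau(w_r-2w_{r+1}+w_{r+2})$, so $w$ must be convex.

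(iv) The symmetry function of $F^{[a]}$ is $\theta_F(a+(1-2a)u)$. Trimming therefore preserves strong right skewness, and (i) gives one direction.

For the converse, fix $a\in(0,1/2)$ such that $Q_F$ is differentiable at $a$ and at $1-a$. Consider the menu $(0,\ldots,0,-1/J)$. By exchangeability, the last alternative wins with probability $J^{-1}\Pr(JZ_J>1)$, where $Z_J$ is the distance between the two largest of the $J$ errors.

The two largest of $J$ uniform variables satisfy $J(1-u_{[J]},\,u_{[J]}-u_{[J-1]})\Rightarrow(E_1,E_2)$, where $E_1$ and $E_2$ are independent standard exponentials. By the delta method,
\[
JZ_J\Rightarrow(1-2a)Q_F'(1-a)E_2\ \text{ under }F^{[a]},\qquad
JZ_J\Rightarrow(1-2a)Q_F'(a)E_2\ \text{ under }(F^{[a]})^-.
\]
By hypothesis, the last alternative wins no more often under $(F^{[a]})^-$. Neither limit has an atom at one, and $\Pr(\lambda E_2>1)$ is strictly increasing in $\lambda\ge0$. Hence $Q_F'(a)\le Q_F'(1-a)$. Thus $\theta_F'\le0$ almost everywhere on $(0,1/2)$, and local absolute continuity shows that $\theta_F$ is nonincreasing on $(0,1/2]$.
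\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:probit}]
Let $\Phi$ and $\phi$ be the standard normal CDF and density. The function $\Phi(x)/\phi(x)=\int_0^\infty e^{xt-t^2/2}\,dt$ is log-convex by H\"older's inequality, so $\phi/\Phi$ is log-concave. Tail integrals of log-concave functions are log-concave (Pr\'ekopa, 1973). Hence $-\log\Phi(x)=\int_x^\infty\phi/\Phi$ is log-concave, and $\psi(x)=-\log(-\log\Phi(x))$ is convex.

Take $F=\mathrm{LEVI}$ and $G=N(0,\sigma^2)$. Then $(Q_F-Q_G)(\Phi(x))=\psi(x)-\sigma x$, so $Q_F-Q_G$ is quasiconvex. By Proposition \ref{prop:cross}, $G$ is more selective exactly when
\begin{equation}\label{eq:bin}
\Phi\!\left(\frac{d}{\sigma\sqrt2}\right)\ge\frac1{1+e^{-d}}\qquad\text{for all }d>0.
\end{equation}
Comparing derivatives at zero shows that $\sigma\le2/\sqrt\pi$ is necessary.

For sufficiency, note that the square $[-x,x]^2$ contains the disk of radius $x$. Their standard Gaussian measures satisfy $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$, that is, $4\Phi(x)(1-\Phi(x))\le e^{-x^2/2}$. Therefore
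\[
\frac{d}{dx}\log\frac{\Phi(x)}{1-\Phi(x)}=\frac{\phi(x)}{\Phi(x)(1-\Phi(x))}\ge\sqrt{8/\pi}.
\]
Integrating from zero shows that the log odds of the left side of (\ref{eq:bin}) are at least $2d/(\sigma\sqrt\pi)$. This is at least $d$ when $\sigma\le2/\sqrt\pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:surplus}]
For $t\ge0$, summation by parts and Theorem \ref{thm:main} give
\begin{equation}\label{eq:abel}
\sum_jv_j[P_j^G(tv)-P_j^F(tv)]=\sum_{k<J}(v_k-v_{k+1})\sum_{j\le k}[P_j^G(tv)-P_j^F(tv)]\ge0.
\end{equation}
The map $t\mapsto\max_j(tv_j+\varepsilon_j)$ is piecewise linear, and its slope is the $v_j$ of the chosen alternative. So $W^F(v)=\int_0^1\sum_jv_jP_j^F(tv)\,dt$, and (\ref{eq:abel}) gives $W^G\ge W^F$.

For $t\ge0$, the event $\mathrm{CV}_k>t$ says that one of the last $J-k$ alternatives would still win if their systematic utilities all fell by $t$. This change preserves the ordering of the menu. By Theorem \ref{thm:main}, the event is no more likely under $G$.

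Finally, suppose the means are finite and equal. By (\ref{eq:abel}), the function
\[
t\mapsto E^F\max_j(tv_j+\varepsilon_j)-E^G\max_j(tv_j+\varepsilon_j)
\]
is nonincreasing on $[0,\infty)$. If $v_1>v_2$, dominated convergence gives $E\max_j(tv_j+\varepsilon_j)-tv_1\to E\varepsilon_1$ in both models. The function then tends to zero and is nonnegative at $t=1$. The case $v_1=v_2$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:qmle}]
Let $Y$ be the choice, $\mu=E^G[X_Y']$, and $\Lambda(\beta)=E\log\sum_je^{X_j\beta}$. The population log-likelihood is $\beta'\mu-\Lambda(\beta)$, so $\nabla\Lambda(\beta^*)=\mu$. Also, $\nabla\Lambda(\beta_0)=E^{\mathrm{LEVI}}[X_Y']$. Applying (\ref{eq:abel}) at $t=1$, conditionally on $X$, gives
\begin{equation}\label{eq:foc}
\beta_0'\mu\ge\beta_0'\nabla\Lambda(\beta_0).
\end{equation}
For SEVI and $J\ge3$, this is strict by Theorem \ref{thm:mirror}(ii) and Remark \ref{rem:levi}.

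Direct calculation gives $\mathcal H(\beta)=\Lambda(\beta)-\beta'\nabla\Lambda(\beta)$. By the optimality of $\beta^*$ and (\ref{eq:foc}),
\[
\mathcal H(\beta^*)=\Lambda(\beta^*)-\beta^{*\prime}\mu\le\Lambda(\beta_0)-\beta_0'\mu\le\mathcal H(\beta_0).
\]
Since the $V_j$ are not almost surely all equal, $\delta\mapsto\beta_0'\nabla\Lambda(\delta\beta_0)$ is strictly increasing. If $\beta^*=\delta\beta_0$, then (\ref{eq:foc}) gives $\delta\ge1$. Both conclusions are strict when (\ref{eq:foc}) is.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
Let $d=v_1-v_2$ and $e=v_2-v_3$. Binary probabilities are strictly increasing in utility differences, so $1/2<p_{12}\le p_{23}$ means $0<d\le e$. Let $\Pi_F(x,y)=E[F(\varepsilon+x)F(\varepsilon+y)]$ be the share of an alternative that leads its two rivals by $x$ and $y$. Then $P_1=\Pi_F(d,d+e)$.

By inclusion--exclusion, alternative 3 is ranked last with probability $p_{13}+p_{23}-1+P_3$. Changing the sign of all utilities shows that this probability is $\Pi_{F^-}(e,d+e)$. By Theorem \ref{thm:mirror}(i),
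\[
\Pi_{F^-}(e,d+e)\ge\Pi_F(e,d+e)\ge\Pi_F(d,d+e).
\]
This is the claim. Under left skewness and $e\le d$, both steps reverse. Under strict skewness, the first step is strict by Theorem \ref{thm:mirror}(ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Set $U_j^F=Q_{F_j}(u_j)$ and $U_j^G=Q_{G_j}(u_j)$. Identity (\ref{eq:path}) holds for any two rankings, and $N_{ij}$ remains nonincreasing in $(u_i,u_j)$. So (\ref{eq:T}) and (\ref{eq:layer}) hold with $A=F_j\circ Q_{F_i}$ and $B=G_j\circ Q_{G_i}$. Thus $T_{ij}\ge0$ when $i$ gains on $j$. Summing over members and nonmembers, as in (\ref{eq:cut}), proves the first claim. The converse is the argument that (c) implies $K\ge0$ in Theorem \ref{thm:main}, applied to these $A$ and $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
Let $f$ be the density and $x_0=\inf\{x:F(x)>0\}\ge-\infty$. On $(x_0,\infty)$, put $r=f/F$ and $\ell(x)=-\log F(x)=\int_x^\infty r$. Write $H_v(x)=\prod_jF(x-v_j)$.

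\emph{Sufficiency.} The solutions of the differential equation form a translation-invariant space of dimension at most $k$. This space contains $-\log H_v=\sum_j\ell(\cdot-v_j)$. Let $I(v)$ be the coordinates of this function in a fixed basis. They are continuous in $v$ and determine $H_v$. Since $P_j^F(v)=\int r(x-v_j)H_v(x)\,dx$, the model admits $k$ indices.

\emph{Necessity.} For $m\ne i$, Fubini's theorem gives
\[
\frac{\partial P_i^F}{\partial v_m}=-\int f(x-v_i)f(x-v_m)\prod_{l\ne i,m}F(x-v_l)\,dx.
\]
The right side is continuous in $v$, because translation is continuous in $L^2$. Fix $\eta>0$, and let $n=k+1$ and $z_i=-(i-1)\eta$ for $i\le n$. Consider menus $v=(z,y,0,\ldots,0)$ with $y\in\mathbb R^n$, which is possible because $J\ge2n$. At $y=z$, the Jacobian of $y\mapsto(P_1^F,\ldots,P_n^F)$ is the negative of the Gram matrix
\[
\left(\int_{x_0}^\infty r(x-z_i)\,r(x-z_m)\,H_v(x)\,dx\right)_{i,m\le n}.
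\]
If this matrix were nonsingular, the map would be injective near $z$. Since $P_i^F=\Psi_i(z_i,I(v))$, the map $y\mapsto I(v)$ would be a continuous injection of an open subset of $\mathbb R^{k+1}$ into $\mathbb R^k$. This contradicts invariance of domain.

The matrix is therefore singular. Since $H_v>0$ on $(x_0,\infty)$, a nontrivial linear combination of $r(x),r(x+\eta),\ldots,r(x+k\eta)$ vanishes almost everywhere there. Integrating gives the same relation for $\ell$. With $\nabla_\eta\ell(x)=[\ell(x+\eta)-\ell(x)]/\eta$, we can rewrite it as
\[
\sum_{m=0}^kb_m(\eta)\,\nabla_\eta^m\ell=0\quad\text{on }(x_0,\infty),\qquad\|b(\eta)\|=1.
\]
Let $\eta\to0$ along a sequence on which $b(\eta)$ converges to a unit vector $b$. Then $\sum_mb_m\ell^{(m)}=0$ in the sense of distributions. So $\ell$ agrees on $(x_0,\infty)$ with a classical solution, and such a solution is bounded on bounded intervals. As $\ell(x)\to\infty$ when $x\downarrow x_0$, we must have $x_0=-\infty$.

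\emph{SEVI and probit.} For these distributions, $\ell$ is positive and decays faster than any exponential as $x\to\infty$. Its Laplace transform on $[0,\infty)$ is therefore entire and nonzero. If $\ell$ solved such a differential equation, the transform would also be a rational function vanishing at infinity, which is impossible. Hence $k$ indices require $2k+2>J$, that is, $k\ge\lfloor J/2\rfloor$. Finally, a representation of the SEVI--LEVI difference with $k$ indices gives one of SEVI with $k+1$, by adding the inclusive value.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alptekino\u{g}lu, A. and Semple, J. H. (2016). The exponomial choice model: A new alternative for assortment and price optimization. \emph{Operations Research}, 64:79--93.

Anderson, S. P. and de Palma, A. (1999). Reverse discrete choice models. \emph{Regional Science and Urban Economics}, 29:745--764.

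Belzunce, F., Hu, T., and Khaledi, B.-E. (2003). Dispersion-type variability orders. \emph{Probability in the Engineering and Informational Sciences}, 17:305--334.

Carson, R. T., Sun, D. H., and Sun, Y. (2024). Random utility models with skewed random components: The smallest versus largest extreme value distribution. arXiv:2405.08222.

Daganzo, C. (1979). \emph{Multinomial Probit}. Academic Press.

Doksum, K. (1969). Starshaped transformations and the power of rank tests. \emph{Annals of Mathematical Statistics}, 40:1167--1176.

Doksum, K. (1975). Measures of location and asymmetry. \emph{Scandinavian Journal of Statistics}, 2:11--22.

Drugov, M. and Ryvkin, D. (2020). How noise affects effort in tournaments. \emph{Journal of Economic Theory}, 188:105065.

Dynkin, E. B. (1951). Necessary and sufficient statistics for a family of probability distributions. \emph{Uspekhi Matematicheskikh Nauk}, 6:68--90.

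Fan, K. and Lorentz, G. G. (1954). An integral inequality. \emph{American Mathematical Monthly}, 61:626--631.

Giovagnoli, A. and Wynn, H. P. (1995). Multivariate dispersion orderings. \emph{Statistics and Probability Letters}, 22:325--332.

Hausman, J. A. and Wise, D. A. (1978). A conditional probit model for qualitative choice. \emph{Econometrica}, 46:403--426.

Lehmann, E. L. (1988). Comparing location experiments. \emph{Annals of Statistics}, 16:521--533.

Looi, C., Loaiza-Maya, R., and Nibbering, D. (2026). A multinomial probit model for asymmetric choice responses. arXiv:2608.10336.

MacGillivray, H. L. (1986). Skewness and asymmetry: Measures and orderings. \emph{Annals of Statistics}, 14:994--1011.

McClish, D. K. (1989). Analyzing a portion of the ROC curve. \emph{Medical Decision Making}, 9:190--195.

McFadden, D. (1973). Conditional logit analysis of qualitative choice behavior. In Zarembka, P., editor, \emph{Frontiers in Econometrics}. Academic Press.

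Misra, S. (2005). Generalized reverse discrete choice models. \emph{Quantitative Marketing and Economics}, 3:175--200.

Morgan, J., Tumlinson, J., and V\'ardy, F. (2022). The limits of meritocracy. \emph{Journal of Economic Theory}, 201:105414.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343.

Ruud, P. A. (1986). Consistent estimation of limited dependent variable models despite misspecification of distribution. \emph{Journal of Econometrics}, 32:157--187.

Ryvkin, D. and Ortmann, A. (2008). The predictive power of three prominent tournament formats. \emph{Management Science}, 54:492--504.

van Zwet, W. R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.

Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15:109--144.

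\endgroup
\end{document}
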